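\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,hyperref}
\allowdisplaybreaks
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newtheorem{problem}{\textbf{Problem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{example}{\textbf{Example}}

\begin{document}
\title{Planning Under STL Specifications: Near-Maximal Forward Invariant Sets of Polynomial Size for Linear Systems and Fixed Switching Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to encode a Signal Temporal Logic (STL) task as a forward invariant time-varying set, for continuous-time linear systems with polytopic state and input constraints and polyhedral predicates. Marchesini, Liu, Lindemann and Dimarogonas compute such a set, for fixed switching times, by a linear program that gives only a sufficient condition and grows with the number of vertices of the state set. For fixed switching times, we give a linear program whose size is polynomial in the dimensions, the number of constraints, the horizon and a bound on the norms of the data, and grows as $\eps^{-1/2}$ in a tolerance $\eps$. The resulting set is a projection of a polytope. It is exactly forward invariant, it enforces the task, and it contains every trajectory that meets the state, input and scheduled predicate constraints with margin $\eps$. No stability, controllability or relative degree assumption is needed. We also prove two unconditional worst-case lower bounds for polyhedral sets with these properties. Without auxiliary variables they need exponentially many inequalities in the dimension. With auxiliary variables they need $\eps^{-1/9}$ inequalities in dimension $O(\log^2(1/\eps))$. When the switching times are free, finitely many of our programs, exponentially many in general, are complete up to a margin for every bounded STL formula.
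\end{abstract}

\section{Introduction}
Signal Temporal Logic (STL) describes missions with deadlines and recurring goals, and measures how robustly a trajectory fulfils them \cite{maler,fainekos}. A useful way to plan for such a mission is to replace the formula by a time-varying set that the system can be kept in, and whose trajectories all satisfy the formula \cite{lindemann,source,gcs}. A planner can then search this set without evaluating the formula.

This work concerns the set construction of Marchesini, Liu, Lindemann and Dimarogonas for linear systems \cite[Thm.~2]{source}. They first fix the switching times, that is, the intervals on which each predicate must hold. They then show that any solution of a certain linear program gives a forward invariant polytope that enforces the task. The program has input variables for every vertex of the state set, so its size is at least $2^n$ for a box in $\R^n$. It can also be infeasible for very easy tasks (Example~\ref{ex:di}). Finally, the theorem does not bound how much of the solution space the set discards, although a planner may need that space to avoid obstacles.

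\subsubsection*{Contributions}
We address these three points for linear dynamics with polytopic constraints and polyhedral predicates. Fix the switching times and a robustness level. Let $\cK^0(t)$ be the largest forward invariant set that respects the resulting constraints. Let $\cK^\eps(t)$ be the same set when the state, input and predicate constraints are all tightened by $\eps\in(0,1]$. Theorem~\ref{thm:main} gives a forward invariant set with
\begin{equation}\label{eq:sandwich}
\cK^\eps(t)\subseteq\cB(t)\subseteq\cK^0(t)\qquad\text{for all }t\in[0,T].
\end{equation}
It is the projection of a polytope made of
\[
O\bigl(n_s+n^4\Lambda^2T\sqrt{n_s/\eps}\,\bigr)
\]
copies of the constraints. Here $T$ is the horizon, $n_s$ is the number of switching times, and $\Lambda$ bounds the norms of the data.

The set is defined by piecewise constant inputs, and the difficulty lies in the first inclusion of \eqref{eq:sandwich}. A Gr\"onwall estimate costs a factor $e^{\|A\|T}$. Correcting errors through the inverse controllability Gramian costs a factor that is not bounded in terms of $n$ and $\Lambda$. We avoid both by combining a second-order averaging of the input with a Markov inequality for the adjoint equation.

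Two lower bounds explain the form of the result. Polyhedra without auxiliary variables, such as those of \cite{source}, can need $e^{n/72}$ inequalities to satisfy \eqref{eq:sandwich} with $\eps=1/(10n)$ (Proposition~\ref{prop:explicit}). With auxiliary variables, no polyhedral construction has size polynomial in $\log(1/\eps)$ and the other parameters (Theorem~\ref{thm:lower}). Lastly, Theorem~\ref{thm:free} treats free switching times and all bounded STL formulas, at the price of an enumeration that is exponential in general.

\subsubsection*{Related work}
The approach of \cite{source} has been extended to graphs of convex sets \cite{gcs}, and to general formulas and nonlinear systems \cite{dnf}. These encodings are sufficient conditions. Nested formulas are also treated through reachable sets or value functions in \cite{yu,operator}. Invariance of a given time-varying polytope is verified without vertex enumeration in \cite{alaoui}. In discrete time, a convex fragment of STL is known to reduce to linear programming \cite{raman}. We know of no earlier continuous-time construction that satisfies \eqref{eq:sandwich} with size polynomial in both the dimension and the horizon.

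Several of our ingredients are known. Formulas are reduced to timed conjunctions of predicates in \cite{sun,dnf,implicants}. Invariant sets are represented as projections from a space of states and input sequences in \cite{anevlavis}, with a completeness result in discrete time. Constraints between sampling instants are handled in \cite{darup,kaynama}. Second-order approximation of linear reachable sets without state constraints goes back to Veliov \cite{veliov}, and first-order estimates under state constraints and regularity conditions are given in \cite{dontchev}.

Theorem~\ref{thm:lower} uses the factorization method of Yannakakis \cite{yannakakis}, the unique disjointness matrix as in \cite{fiorini,braun}, and a counting bound of Kaibel and Weltge \cite{kw}. Its folding inequalities follow \cite{btn,beach}. Exponentially many breakpoints in time were used to encode hard problems in \cite{disser}. Our part is to realize that matrix, robustly, in the invariant set of a small linear system.

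\subsubsection*{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the setting. Section~\ref{sec:inv} constructs the set, and Section~\ref{sec:max} proves the main theorem. Section~\ref{sec:lower} contains the lower bounds, Section~\ref{sec:plan} discusses planning, and Section~\ref{sec:concl} concludes. Two longer proofs are in the Appendix.

\subsubsection*{Notation}
Vectors are bold and $[[k]]=\{1,\dots,k\}$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|f\|_I=\sup_{s\in I}\|f(s)\|$. The indicator function of a set $S$ is $1_S$. A \emph{lifted description} of $\mathcal P\subseteq\R^n$ is a finite system of linear equations and non-strict linear inequalities, in $\vec x$ and auxiliary variables, whose solution set projects onto $\mathcal P$.

\section{Preliminaries}\label{sec:prelim}
The system is
\begin{equation}\label{eq:sys}
\dot{\vec x}=A\vec x+B\vec u+\vec p,\qquad \vec x\in\X\subset\R^n,\quad \vec u\in\UU\subset\R^m .
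\end{equation}
The sets $\X$ and $\UU$ are nonempty bounded polytopes. The set $\X$ is given by inequalities $\vec d^T\vec x+c\ge0$, whose left-hand sides we call its \emph{rows}, and $\UU$ is given by $p_u$ inequalities. Fix $T>0$. A \emph{trajectory} on $[t,T]$ consists of a measurable input $\zeta_u$ with values in $\UU$ and an absolutely continuous solution $\zeta_x$ of \eqref{eq:sys} with values in $\X$. For $\eps\ge0$, the points whose closed $\eps$-ball lies in $\UU$ form a closed convex set $\UU_\eps$.

\subsection{Signal Temporal Logic}
Predicates $\mu^h$ are given by functions $h(\vec x)=\min_k\{\vec d_k^T\vec x+c_k\}$ with finitely many affine pieces. Formulas are built from predicates with $\neg$, $\land$, $\lor$ and the operators $F_{[a,b]}$, $G_{[a,b]}$, $U_{[a,b]}$, where $0\le a\le b<\infty$.

The robustness $\rho^\phi(\zeta_x,t)$ is the usual one \cite{fainekos,source}. It equals $h(\zeta_x(t))$ for a predicate. Negation changes its sign, and $\land$ and $\lor$ take a minimum and a maximum. The operators $F_{[a,b]}$ and $G_{[a,b]}$ take a supremum and an infimum over $[t+a,t+b]$, and
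\[
\rho^{\phi_1U_{[a,b]}\phi_2}(\zeta_x,t)=\sup_{\tau\in[t+a,t+b]}\min\Bigl\{\rho^{\phi_2}(\zeta_x,\tau),\inf_{s\in[t,\tau]}\rho^{\phi_1}(\zeta_x,s)\Bigr\}.
\]
Positive robustness implies satisfaction. We assume that evaluating $\rho^\phi(\zeta_x,0)$ involves only times in $[0,T]$.

Negations can be pushed down to the predicates, and $-h$ is a maximum of affine functions. Hence
\[
\rho^\phi(\zeta_x,0)=\Phi(h_1\circ\zeta_x,\dots,h_L\circ\zeta_x),
\]
where each $h_l$ is a minimum of affine functions and $\Phi$ is composed of suprema and infima of signal values. The map $\Phi$ is monotone, it commutes with increasing affine changes of the values, and it sends $\{0,1\}$-valued signals to $\{0,1\}$.

Throughout, $\Lambda\ge1$ is an upper bound on
\begin{equation}\label{eq:Lambda}
\|A\|,\quad\|B\|,\quad\operatorname{diam}\UU,\quad\max_{\X\times\UU}\|A\vec x+B\vec u+\vec p\|,
\end{equation}
and on $\|\vec d\|$ for every row of $\X$ and every affine piece of a predicate.

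\begin{definition}
A \emph{schedule} $\sigma$ is a finite list of pairs $(l,[\alpha,\beta])$ with $l\in[[L]]$ and $0\le\alpha\le\beta\le T$. Its \emph{switching times} are $0$, $T$ and all the endpoints $\alpha,\beta$. The number of distinct switching times is $n_s\ge2$. Let $S_l$ be the union of the intervals listed with $l$. The schedule is \emph{valid} for $\phi$ if $\Phi(1_{S_1},\dots,1_{S_L})=1$.
\end{definition}

The intervals selected by Rules 1--4 of \cite{source} form valid schedules. For instance, $F_{[a,b]}\mu^h$ is scheduled by any closed subinterval of $[a,b]$.

\begin{lemma}\label{lem:schedule}
Let $\zeta_x$ be a trajectory on $[0,T]$, $\sigma$ a schedule and $r\in\R$.
\begin{enumerate}
\item If $\sigma$ is valid and $h_l\circ\zeta_x\ge r$ on $S_l$ for all $l$, then $\rho^\phi(\zeta_x,0)\ge r$.
\item If $\rho^\phi(\zeta_x,0)>r$ and $S_l\supseteq\{t\mid h_l(\zeta_x(t))\ge r\}$ for all $l$, then $\sigma$ is valid.
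\end{enumerate}
\end{lemma}
\begin{proof}
For a large constant $C$ and all $l$, we have $h_l\circ\zeta_x\ge r-C+C1_{S_l}$ in case 1), and $h_l\circ\zeta_x\le r+C1_{S_l}$ in case 2). Apply $\Phi$ to both sides.
\end{proof}

\subsection{Forward invariance and the maximal set}
A schedule $\sigma$ and a level $r$ define affine rows $g_i$ with closed \emph{active intervals} $J_i$, for $i\in[[n_g]]$. Each row of $\X$ is active on $[0,T]$. For each pair $(l,[\alpha,\beta])$ in $\sigma$, each affine piece of $h_l-r$ is a row active on $[\alpha,\beta]$.

\begin{definition}\label{def:inv}
A map $\cB:[0,T]\to2^{\X}$ is \emph{forward invariant} if, for every $t$ and every $\vec x\in\cB(t)$, some trajectory on $[t,T]$ starts at $\vec x$ and has $\zeta_x(s)\in\cB(s)$ for all $s\in[t,T]$. It \emph{enforces} $(\sigma,r)$ if $g_i\ge0$ on $\cB(t)$ whenever $t\in J_i$.
\end{definition}

Definition 1 of \cite{source} requires invariance only from the initial time, so it follows from this one.

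\begin{definition}
A trajectory on $[t,T]$ is \emph{$\eps$-interior} if $\zeta_u$ takes values in $\UU_\eps$ and every row of $\X$ is at least $\eps$ along $\zeta_x$. It is \emph{$\eps$-strict} for $(\sigma,r)$ if, moreover, $g_i(\zeta_x(s))\ge\eps$ for all $i$ and all $s\in J_i\cap[t,T]$. The set of initial states of $\eps$-strict trajectories on $[t,T]$ is $\cK^\eps(t|r)$.
\end{definition}

A tail of an $\eps$-strict trajectory is $\eps$-strict. Therefore $\cK^0(\cdot|r)$ is forward invariant and enforces $(\sigma,r)$. By Definition~\ref{def:inv}, it contains every other set with these two properties.

\section{Problem Formulation}\label{sec:problem}
A single trajectory is already a forward invariant set, but it leaves a planner no choices. We therefore ask for a set that is close to the maximal one.

\begin{problem}\label{prob}
Given \eqref{eq:sys}, a valid schedule $\sigma$, a level $r$ and $\eps\in(0,1]$, find a forward invariant set that satisfies \eqref{eq:sandwich} and has, at each time, a lifted description of size polynomial in $n,m,n_g,p_u,\Lambda,T$ and $1/\eps$.
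\end{problem}

The program of \cite{source} does not solve Problem~\ref{prob}, even in the plane.

\begin{example}\label{ex:di}
Take $\dot x_1=x_2$, $\dot x_2=u$, $\X=[-1,1]^2$, $\UU=[-1,1]$ and $\phi=G_{[1,2]}\mu^h$ with $h(\vec x)=x_1$. On the interval $(1,2)$, the program of \cite{source} requires $x_2\ge-\kappa(x_1-r)$ at every vertex of $\X$, where $r>0$ and $\kappa$ is an increasing linear function. At the vertex $(-1,-1)$ the left side is negative and the right side is positive. The program is thus infeasible for every $\kappa$ and every initial state. Yet resting at $(1/2,0)$ is $1/4$-strict for $r=1/4$.\hfill$\square$
\end{example}

\section{From Schedules to Lifted Sets: Forward Invariance}\label{sec:inv}
Fix a mesh size $0<\delta\le1/\Lambda$. The \emph{grid} $0=t_0<\dots<t_N=T$ consists of the switching times and the multiples of $\delta$ in $[0,T]$. Thus $N\le T/\delta+n_s$. Define the continuous tightening function
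\begin{equation}\label{eq:gamma}
\gamma(t)=\tfrac12\Lambda^3\bigl(\delta^2-4(t-t_j)(t_{j+1}-t)\bigr),\qquad t\in[t_j,t_{j+1}].
\end{equation}
It satisfies $0\le\gamma\le\Lambda^3\delta^2/2$, and $\ddot\gamma=4\Lambda^3$ between grid points.

For $t\in[0,T]$, the \emph{nodes} $t=\tau_0<\dots<\tau_{N'}=T$ are $t$ and the grid points after $t$. A \emph{cell} is an interval between consecutive nodes. A \emph{plan} from $(\vec x,t)$ is a solution of
\begin{subequations}\label{eq:plan}
\begin{align}
&\vec\xi_0=\vec x,\qquad\vec v_j\in\UU,&&0\le j<N',\\
&\vec\xi_{j+1}=e^{A(\tau_{j+1}-\tau_j)}\vec\xi_j+\int_0^{\tau_{j+1}-\tau_j}e^{As}\,ds\,(B\vec v_j+\vec p),&&0\le j<N',\\
&g_i(\vec\xi_j)\ge\gamma(\tau_j),&&\text{whenever }\tau_j\in J_i .\label{eq:planrows}
\end{align}
\end{subequations}
These constraints are linear in $\vec x$, $\vec\xi_j$, $\vec v_j$ and $r$. Our set is
\begin{equation}\label{eq:B}
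\cB(t|r)=\{\vec x\in\R^n\mid\text{there is a plan from }(\vec x,t)\}.
\end{equation}

\begin{proposition}\label{prop:inv}
Given a plan from $(\vec x,t)$, apply the input $\vec v_j$ on $[\tau_j,\tau_{j+1})$. The resulting solution satisfies $\zeta_x(s)\in\cB(s|r)$ for all $s\in[t,T]$. Hence $\cB(\cdot|r)$ is forward invariant. It also enforces $(\sigma,r)$.
\end{proposition}
\begin{proof}
Constraint \eqref{eq:planrows} with $j=0$ and $\gamma\ge0$ shows that the set lies in $\X$ and enforces $(\sigma,r)$. Likewise $\zeta_x(\tau_j)=\vec\xi_j\in\X$ for all $j$. In the interior of a cell $[\tau_j,\tau_{j+1}]$,
\[
\dot\zeta_x(s)=e^{A(s-\tau_{j+1})}(A\vec\xi_{j+1}+B\vec v_j+\vec p),
\]
so $\|\dot\zeta_x\|\le e\Lambda$. Since $\ddot\zeta_x=A\dot\zeta_x$, the second derivative of $g_i\circ\zeta_x$ is at most $e\Lambda^3<4\Lambda^3$. Thus $g_i\circ\zeta_x-\gamma$ is concave on the cell.

Suppose an interior point $s$ of the cell lies in $J_i$. The endpoints of $J_i$ are grid points, so the whole cell lies in $J_i$. Then \eqref{eq:planrows} holds at both ends of the cell, and concavity gives $g_i(\zeta_x(s))\ge\gamma(s)$. Consequently, for every $s\in[t,T]$, the remaining inputs and states form a plan from $(\zeta_x(s),s)$.
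\end{proof}

If $\cB(0|r)\ne\emptyset$, the set also has the viability properties of \cite[Def.~2]{source}. It is nonempty at all times by invariance. For $\tau<t$, every point of $\cB(\tau|r)$ is within $\Lambda(t-\tau)$ of the closed set $\cB(t|r)$, so limits from the left belong to $\cB(t|r)$.

\section{From Schedules to Lifted Sets: Near-Maximality}\label{sec:max}
In this section $0<\eps\le1$, and the mesh size satisfies
\begin{equation}\label{eq:mesh}
0<\delta\le\frac{10^{-5}}{n^4\Lambda^2}\sqrt{\frac{\eps}{n_s}} .
\end{equation}
Note that $T$ does not appear in this bound. Put
\begin{equation}\label{eq:constants}
\Delta=\frac1{3n\Lambda},\qquad\nu=\frac{100n^2}{\Delta}=300n^3\Lambda,\qquad\theta=7n_s\Lambda\delta^2 .
\end{equation}
Then $\delta\le\Delta/2$, $\delta\le1/(8\nu)$ and $\Lambda\Delta e^{\Lambda\Delta}\le1/2$.

Fix an $\eps$-strict trajectory $(\zeta_x,\zeta_u)$ on $[t,T]$. We will turn it into a plan with the same initial state. Cut $[t,T]$ at nodes into consecutive \emph{blocks} of length at most $\Delta$, so that every block except possibly the last has length at least $\Delta/2$. This is possible because $\delta\le\Delta/2$. On each block we first average the input and then cancel the error at the end of the block exactly. No error is passed to the next block.

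\subsection{Averaging the input}
Plain averages over cells can produce a state error of order $\delta$. We use overlapping averages instead, and compare the resulting states with local means of $\zeta_x$. These means still satisfy the constraints.

\begin{lemma}\label{lem:avg}
On each block $I=[s_0,s_1]$ there is an input $\vec v$, constant on cells and with values in $\UU_\eps$, with the following properties.
\begin{enumerate}
\item The functions $E_1(s)=\int_{s_0}^s(\vec v-\zeta_u)$ and $E_2(s)=\int_{s_0}^sE_1$ satisfy $E_1(s_1)=0$ and $\|E_2\|_I\le\theta$.
\item The solution $\vec y$ of the differential equation in \eqref{eq:sys} with input $\vec v$ and $\vec y(s_0)=\zeta_x(s_0)$ satisfies $\|\vec y-\zeta_x\|_I\le\Lambda^2\delta+2\Lambda^2\theta$.
\item At every node $\tau\in I\cap J_i$ we have $g_i(\vec y(\tau))\ge\eps-3\Lambda^3\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a node of $I$ \emph{special} if it is $s_0$, $s_1$ or a switching time. Call it \emph{regular} if neither it nor a neighboring node is special. At most $3(n_s+2)\le6n_s$ nodes of $I$ are not regular. Both neighbors of a regular node are at distance exactly $\delta$ from it.

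For a regular node $\tau_j$, let $\pi_j$ be the uniform probability measure on $[\tau_j-\delta/2,\tau_j+\delta/2]$. For any other node, let $\pi_j$ be the point mass at $\tau_j$. The mean of $\pi_j$ is $\tau_j$, and the support of $\pi_j$ lies to the left of that of $\pi_{j+1}$. If $\tau_j\in J_i$, then the support of $\pi_j$ lies in $J_i$, because the endpoints of $J_i$ are switching times.

Fix $\vec u_c\in\UU$ and let $P(s)=\int_{s_0}^s(\zeta_u-\vec u_c)$, which is $\Lambda$-Lipschitz. Let $\bar P$ be affine on each cell with $\bar P(\tau_j)=\int P\,d\pi_j$, and set $\vec v=\vec u_c+\dot{\bar P}$. For $s\le s'$, convexity gives $P(s')-P(s)\in(s'-s)(\UU_\eps-\vec u_c)$. Integrating against $d\pi_j(s)\,d\pi_{j+1}(s')$ yields
\[
\bar P(\tau_{j+1})-\bar P(\tau_j)\in(\tau_{j+1}-\tau_j)(\UU_\eps-\vec u_c).
\]
Hence $\vec v$ takes values in $\UU_\eps$.

1) We have $E_1=\bar P-P$, which vanishes at $s_0$ and $s_1$. This function is $\Lambda$-Lipschitz and has norm at most $\Lambda\delta/4$ at the nodes, so $\|E_1\|_I\le\Lambda\delta$. Fix a node $\tau_k\in I$, and let $W_j$ be the set of points of $[s_0,\tau_k]$ whose nearest node is $\tau_j$. The trapezoidal rule is exact for $\bar P$, so
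\[
E_2(\tau_k)=\sum_{j:\;s_0\le\tau_j\le\tau_k}\ \int_{W_j}\bigl(\bar P(\tau_j)-P(s)\bigr)\,ds .
\]
The term of a regular node with $j<k$ is zero. There are at most $6n_s+1$ other terms, each of norm at most $\Lambda\delta^2$. Passing from a node to an arbitrary point adds at most $\Lambda\delta^2$. Thus $\|E_2\|_I\le(6n_s+2)\Lambda\delta^2\le\theta$.

2) Variation of constants and two integrations by parts give
\[
\vec y(s)-\zeta_x(s)=BE_1(s)+ABE_2(s)+\int_{s_0}^sA^2e^{A(s-s')}BE_2(s')\,ds' .
\]
It follows that
\begin{equation}\label{eq:err}
\|\vec y-\zeta_x-BE_1\|_I\le\Lambda^2\theta\,(1+\Lambda\Delta e^{\Lambda\Delta})\le2\Lambda^2\theta ,
\end{equation}
which implies the claim.

3) The function $\vec z=\zeta_x-BP$ has derivative $A\zeta_x+B\vec u_c+\vec p$, and this derivative is $\Lambda^2$-Lipschitz. Since $\pi_j$ has mean $\tau_j$, we get $\|\vec z(\tau_j)-\int\vec z\,d\pi_j\|\le\Lambda^2\delta^2/8$. Moreover,
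\[
\zeta_x(\tau_j)+BE_1(\tau_j)=\vec z(\tau_j)+B\bar P(\tau_j)=\int\zeta_x\,d\pi_j+\Bigl(\vec z(\tau_j)-\int\vec z\,d\pi_j\Bigr).
\]
By \eqref{eq:err}, the point $\vec y(\tau_j)$ is within $3\Lambda^2\theta$ of $\int\zeta_x\,d\pi_j$. If $\tau_j\in J_i$, then $g_i(\int\zeta_x\,d\pi_j)=\int g_i(\zeta_x)\,d\pi_j\ge\eps$. The claim follows because $g_i$ is $\Lambda$-Lipschitz.
\end{proof}

\subsection{Cancelling the error at the end of a block}
The averaging error is small in exactly those directions that are hard to control. The next two lemmas make this precise, with constants that do not depend on how controllable $(A,B)$ is.

\begin{lemma}\label{lem:markov}
Let $I=[s_0,s_1]$ have length in $[\Delta/2,\Delta]$, let $\vec\lambda\in\R^n$, and let $\psi(s)=B^Te^{A^T(s_1-s)}\vec\lambda$. Then $\|\dot\psi\|_I\le\nu\|\psi\|_I$ and $\|\ddot\psi\|_I\le\nu^2\|\psi\|_I$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:markov}.
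\end{proof}

\begin{lemma}\label{lem:corr}
Let $I=[s_0,s_1]$ be a block of length at least $\Delta/2$, and let $\vec v$ be as in Lemma~\ref{lem:avg}. There is a function $\vec w$, constant on cells and with $\|\vec w\|_I\le\eps/(10\Lambda)$, such that $\vec v+\vec w$ steers $\zeta_x(s_0)$ exactly to $\zeta_x(s_1)$.
\end{lemma}
\begin{proof}
Let $\mathcal R$ be the set of vectors $\int_Ie^{A(s_1-s)}B\vec w(s)\,ds$, where $\vec w$ is constant on cells and $\|\vec w\|_I\le1$. This set is compact and convex. With $\psi$ as in Lemma~\ref{lem:markov}, its support function is
\[
H(\vec\lambda)=\sum_{\text{cells }C\subseteq I}\Bigl\|\int_C\psi\Bigr\| .
\]
Choose $s^*\in I$ and a unit vector $\vec\eta$ with $\vec\eta^T\psi(s^*)=\|\psi\|_I$. Since $|I|\ge1/\nu$, some subinterval of $I$ of length $1/(2\nu)$ has $s^*$ as an endpoint. By Lemma~\ref{lem:markov}, $\vec\eta^T\psi\ge\|\psi\|_I/2$ on it. The cells contained in this subinterval have total length at least $1/(2\nu)-2\delta\ge1/(4\nu)$. Hence
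\begin{equation}\label{eq:support}
H(\vec\lambda)\ge\|\psi\|_I/(8\nu).
\end{equation}

Let $\vec e=\vec y(s_1)-\zeta_x(s_1)$. As $E_1$ vanishes at both ends of $I$, two integrations by parts give
\[
\vec\lambda^T\vec e=\int_I\psi^T\dot E_1=-\dot\psi(s_1)^TE_2(s_1)+\int_I\ddot\psi^TE_2 .
\]
Lemmas~\ref{lem:avg} and~\ref{lem:markov}, together with \eqref{eq:support}, now yield
\[
|\vec\lambda^T\vec e|\le\theta\nu(1+100n^2)\|\psi\|_I\le\bar w\,H(\vec\lambda),\qquad\bar w:=808\,n^2\nu^2\theta .
\]
This holds for every $\vec\lambda$, so $-\vec e\in\bar w\mathcal R$ by the separation theorem. Finally, \eqref{eq:mesh} and \eqref{eq:constants} give
\[
\bar w\le5.1\cdot10^8\,n_sn^8\Lambda^3\delta^2\le\eps/(10\Lambda).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:complete}
Assume \eqref{eq:mesh}. For every $\eps$-strict trajectory on $[t,T]$ there is a plan from $(\zeta_x(t),t)$ that satisfies \eqref{eq:planrows} with slack at least $\eps/2$. The trajectory generated by this plan is within $\sqrt\eps$ of $\zeta_x$ at all times.
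\end{proposition}
\begin{proof}
We have $\gamma\le\Lambda^3\delta^2/2\le10^{-10}\eps$, which settles the case $t=T$. For $t<T$, apply $\vec v+\vec w$ on each block, with $\vec w=0$ on the last one. This input lies in $\UU$, because $\vec v\in\UU_\eps$ and $\|\vec w\|\le\eps$. By Lemma~\ref{lem:corr} and induction, the resulting state equals $\zeta_x$ at the start of every block.

Within a block, $\vec w$ moves the state away from $\vec y$ by at most $\Lambda\Delta e^{\Lambda\Delta}\|\vec w\|_I\le\eps/(20\Lambda)$. By Lemma~\ref{lem:avg}, each row active at a node therefore has value at least
\[
\eps-3\Lambda^3\theta-\eps/20\ \ge\ \eps-21\cdot10^{-10}\eps-\eps/20\ \ge\ \gamma+\eps/2
\]
there. The distance to $\zeta_x$ is at most $\Lambda^2\delta+2\Lambda^2\theta+\eps/20\le\sqrt\eps$.
\end{proof}

\subsection{The resulting linear program}
For an initial state $\vec x_0$, the robustness level is selected by the linear program
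\begin{equation}\label{eq:LP}
r^\star=\max_{r,\,\vec\xi_j,\,\vec v_j}\ r\qquad\text{s.t. \eqref{eq:plan} with }(\vec x,t)=(\vec x_0,0).
\end{equation}
A valid schedule is nonempty and $\X$ is bounded, so the maximum is attained whenever the program is feasible. In that case $\vec x_0\in\cB(0|r^\star)$. We can now state the main result.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:sys} with any pair $(A,B)$, with $\Lambda$ as in \eqref{eq:Lambda}. Let $\sigma$ be a valid schedule for $\phi$, let $0<\eps\le1$, and let $\delta$ satisfy \eqref{eq:mesh}. The following hold for every $r\in\R$.
\begin{enumerate}
\item The set $\cB(\cdot|r)$ is forward invariant. Every trajectory that evolves in it on $[0,T]$ has $\rho^\phi(\zeta_x,0)\ge r$.
\item For all $t\in[0,T]$,
\[
\cK^\eps(t|r)\subseteq\cB(t|r)\subseteq\cK^0(t|r).
\]
In particular, every $\eps$-strict trajectory evolves in $\cB(\cdot|r)$. If one of them starts from $\vec x_0$ at time $0$, then \eqref{eq:LP} is feasible and $r^\star\ge r$.
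\item The program \eqref{eq:LP} and the lifted description \eqref{eq:plan} have at most $(N+1)(n+m)$ variables and $(N+1)(n_g+p_u)$ inequalities. For the largest $\delta$ allowed by \eqref{eq:mesh},
\[
N\le n_s+10^5\,n^4\Lambda^2T\sqrt{n_s/\eps}.
\]
\item Suppose all data, including $\Lambda,\eps,r,\vec x_0$ and the switching times, are rational, and $\vec x_0\in\cK^\eps(0|r)$. Then the inputs of a plan from $(\vec x_0,0)$, for a suitable $\delta$, can be computed in time polynomial in the bit size of the data, $\Lambda$, $T$ and $1/\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1) follows from Proposition~\ref{prop:inv} and Lemma~\ref{lem:schedule}. In part 2), the first inclusion is Proposition~\ref{prop:complete}, and the second follows from Proposition~\ref{prop:inv} and the maximality of $\cK^0$. An $\eps$-strict trajectory lies in $\cK^\eps(t|r)$ at each time $t$, which gives the remaining claims. Part 3) is a count in \eqref{eq:plan}.

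For part 4), take a rational $\delta$ between half the bound in \eqref{eq:mesh} and that bound, and eliminate the states $\vec\xi_j$. Each constraint \eqref{eq:planrows} becomes affine in the inputs, with coefficients built from exponentials $e^{As}$, $0\le s\le T$, and their integrals. Truncated Taylor series give, in the stated time, rational affine functions within $\eps/4$ of the left-hand sides on $\UU^N$. Require these functions to be at least $\gamma(\tau_j)+\eps/4$. This rational linear program is feasible by the slack in Proposition~\ref{prop:complete}, and it can be solved in polynomial time. Each of its solutions satisfies \eqref{eq:planrows} exactly.
\end{proof}

Part 1) needs only $\delta\le1/\Lambda$, so coarser grids remain sound. Under a strict feasibility condition, the theorem also compares our set with the untightened problem.

\begin{corollary}\label{cor:slater}
In the setting of Theorem~\ref{thm:main}, let $\eps_0\ge\eps$ and $\eta=\eps/\eps_0$.
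\begin{enumerate}
\item If some trajectory $\zeta^\circ$ on $[0,T]$ is $\eps_0$-strict, then $(1-\eta)\cK^0(t|r)+\eta\zeta_x^\circ(t)\subseteq\cB(t|r)$ for all $t$. Hence $\operatorname{vol}\cB(t|r)\ge(1-\eta)^n\operatorname{vol}\cK^0(t|r)$.
\item If some trajectory $\zeta^\circ$ on $[0,T]$ from $\vec x_0$ is $\eps_0$-interior, and $\vec x_0\in\cK^0(0|r)$, then \eqref{eq:LP} is feasible and $r^\star\ge r-\eps-\eta\Lambda\operatorname{diam}\X$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take a $0$-strict trajectory $\zeta$, starting from $\vec x_0$ in case 2), and form $(1-\eta)\zeta+\eta\zeta^\circ$. This trajectory is $\eps$-interior. In case 1) it is $\eps$-strict. In case 2) its predicate values are within $\eta\Lambda\operatorname{diam}\X$ of those of $\zeta$, so it is $\eps$-strict at the stated lower level. Apply Theorem~\ref{thm:main}.
\end{proof}

Any trajectory evolving in the set of \cite[Thm.~2]{source} is $0$-strict for the same switching times and for the robustness certified there. So, when an $\eps_0$-interior trajectory from $\vec x_0$ exists, \eqref{eq:LP} attains at least that robustness, up to the loss in part 2). The loss tends to zero with $\eps$.

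\section{Lower Bounds on the Size of the Encoding}\label{sec:lower}
The sets of \cite{source} are given by inequalities in $\vec x$ alone. A standard counting argument for the cross-polytope shows that such sets cannot solve Problem~\ref{prob}.

\begin{proposition}\label{prop:explicit}
For each $n$ there is a controllable instance with $T=1$, $n_s=2$, $\Lambda=2$ and $m,n_g,p_u=O(n)$ that has the following property for $\eps=1/(10n)$. Any polyhedron between $\cK^\eps(0|r)$ and $\cK^0(0|r)$ needs at least $e^{n/72}$ inequalities if no auxiliary variables are used.
\end{proposition}
\begin{proof}
Take $\dot{\vec x}=\vec u^+-\vec u^-$ and $\X=[-4,4]^n$. Let $\UU\subset\R^{2n}$ consist of the nonnegative vectors $(\vec u^+,\vec u^-)$ whose entries sum to at most $1$. Schedule $h(\vec x)=2/n-\|\vec x\|_\infty$ on $[1,1]$, with $r=1/n$. Then $\|\vec x\|_1\le2$ on $\cK^0(0|r)$.

If $\|\vec x\|_1\le1/2$, the constant input $u_j^\pm=\eps+\max\{\mp x_j,0\}$ steers $\vec x$ to the origin at time $1$. Its entries sum to at most $0.7$, and $0.3/\sqrt{2n}\ge\eps$, so it lies in $\UU_\eps$. Hence $\vec x\in\cK^\eps(0|r)$.

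Each nontrivial inequality of the polyhedron can therefore be written as $\vec a^T\vec x\le1$ with $\|\vec a\|_\infty\le2$. Every point of $\{\pm3/n\}^n$ must violate one of them. By Hoeffding's inequality, a single inequality excludes at most a fraction $\exp(-(n/3)^2/(8n))=e^{-n/72}$ of these points.
\end{proof}

Auxiliary variables can save a great deal. For example, they allow Euclidean balls to be approximated with size logarithmic in $1/\eps$ \cite{btn}. The next theorem excludes such a saving here. It applies to arbitrary real coefficients and uses no complexity assumption.

\begin{theorem}\label{thm:lower}
For every sufficiently large $k$ there is a controllable instance with task $G_{[2,2]}\mu^h$, $T=2$, $r=1$, $n_s=2$ and $n,m,n_g,p_u,\Lambda=O(k^2)$ that has the following property for $\eps=30^{-k}$. Every lifted description of a set $\mathcal P$ with
\[
\cK^\eps(0|r)\subseteq\mathcal P\subseteq\cK^0(0|r)
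\]
has at least $(3/2)^k-1\ge\eps^{-1/9}$ inequalities.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

On these instances Theorem~\ref{thm:main} uses $\eps^{-1/2-o(1)}$ inequalities. Its dependence on $\eps$ is thus optimal in the worst case up to the value of the exponent.

\section{Trajectory Planning}\label{sec:plan}
\subsection{Steering inside the set}
The set \eqref{eq:B} can be used in a tree planner such as that of \cite{source}. To extend a tree node $(\vec x,t)$ with $\vec x\in\cB(t|r)$, minimize a convex quadratic steering cost over \eqref{eq:plan}, and keep an initial part of the resulting trajectory. This is a finite quadratic program, and it is feasible by the definition of $\cB$. By Proposition~\ref{prop:inv}, the new edge stays in the set at all times. Every path of such edges from time $0$ to time $T$ therefore has robustness at least $r$. Edges that meet obstacles are rejected, as in \cite{source}.

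\subsection{Free switching times}
It remains to account for the choice of the schedule. Besides general formulas, we consider the conjunctions studied in \cite{source}. Their terms are $G\mu^h$, $F\mu^h$, $FG\mu^h$ and $G_{[a,b]}F_{[a',b']}\mu^h$. We may assume $a'<b'$, since otherwise the last term is of type $G$. For such a conjunction, let $k_\phi$ be the number of $F$ and $FG$ terms, plus $2\lfloor(b-a)/(b'-a')\rfloor+2$ for each $GF$ term.

\begin{theorem}\label{thm:free}
Let $\phi$ be a bounded STL formula as in Section~\ref{sec:prelim}, let $0<\eps\le1$, and put $M=\lceil\Lambda^2T/\eps\rceil$. There is a family $\Sigma$ of valid schedules, depending only on $\phi$, $T$ and $M$, with the following properties.
\begin{enumerate}
\item Every $\eps$-interior trajectory on $[0,T]$ with $\rho^\phi(\zeta_x,0)>r+2\eps$ is $\eps$-strict for $(\sigma,r)$ for some $\sigma\in\Sigma$. With $\delta$ as in \eqref{eq:mesh}, it evolves in the set \eqref{eq:B} of that schedule.
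\item If this trajectory stays at distance more than $\sqrt\eps$ from a set of obstacles, then some plan from $(\zeta_x(0),0)$ for that schedule generates a collision-free trajectory.
\item In general, $\Sigma$ has at most $2^{LM}$ schedules, each with at most $LM$ pairs. For a conjunction of $n_\phi$ terms as above, it can be chosen with at most $M^{k_\phi}$ schedules, each with at most $n_\phi+k_\phi$ pairs.
\end{enumerate}
\end{theorem}
\begin{proof}
Split $[0,T]$ into $M$ closed \emph{slots} of equal length, which is at most $\eps/\Lambda^2$. Take a trajectory as in 1), and let $Z_l=\{t\mid h_l(\zeta_x(t))\ge r+2\eps\}$. This set is compact. Since $h_l\circ\zeta_x$ is $\Lambda^2$-Lipschitz, it is at least $r+\eps$ at all times within $\eps/\Lambda^2$ of $Z_l$.

For a general formula, let $\Sigma$ consist of all valid schedules whose intervals are slots. Pair each $l$ with all slots that meet $Z_l$. This schedule is valid by Lemma~\ref{lem:schedule}, and the trajectory is $\eps$-strict for it.

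For a conjunction, schedule each term separately, writing $Z$ for the set $Z_l$ of its predicate. A $G$ term keeps its own interval. For $F_{[a,b]}\mu^h$, take a slot that meets $Z\cap[a,b]$. For $F_{[a,b]}G_{[a',b']}\mu^h$, choose $\tau\in[a,b]$ with $\tau+[a',b']\subseteq Z$ and a slot $C$ containing $\tau$. Take the interval $(C+[a',b'])\cap[0,T]$.

For $G_{[a,b]}F_{[a',b']}\mu^h$, the intervals $[\tau-b',\tau-a']$ with $\tau\in Z$ cover $[a,b]$. Split $[a,b]$ into $\lfloor(b-a)/(b'-a')\rfloor+1$ closed pieces of length at most $b'-a'$. A covering interval that meets a piece contains one of its endpoints. So two intervals cover the piece: the rightmost one containing its left endpoint, and the leftmost one containing its right endpoint. They exist because $Z$ is compact. Take one slot around each of the corresponding times $\tau$.

The resulting schedule is valid, the trajectory is $\eps$-strict for it, and it is determined by $k_\phi$ slots. Let $\Sigma$ consist of all valid schedules determined in this way by $k_\phi$ slots. The remaining claims follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:complete}.
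\end{proof}

Each program in this family has polynomial size. If one of them has $r^\star\ge r$, it yields a trajectory from $\vec x_0$ with robustness at least $r$. If none does, then no $\eps$-interior trajectory from $\vec x_0$ has robustness above $r+2\eps$. Part 2) shows that collision-free plans exist. It does not bound the time a randomized planner needs to find one.

\section{Conclusion}\label{sec:concl}
For linear systems with polytopic constraints and fixed switching times, an STL task with polyhedral predicates has a forward invariant encoding of polynomial size that keeps every trajectory with margin $\eps$. Among polyhedral encodings, both auxiliary variables and a power of $1/\eps$ are necessary in the worst case. The best exponent, when the dependence on the other parameters is polynomial, lies between $1/9$ and $1/2$ and remains open. The constant and the power of $n$ in \eqref{eq:mesh} are not optimized, and we report no numerical experiments.

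\appendices
\section{Proof of Lemma~\ref{lem:markov}}\label{app:markov}
We use Markov's inequality \cite{borwein}: a real polynomial $Q$ of degree at most $d$ satisfies $\|Q'\|_{[-1,1]}\le d^2\|Q\|_{[-1,1]}$.

\begin{proof}
Fix a unit vector $\vec\eta$, and let $f$ be $\vec\eta^T\psi$ after an affine change of time from $I$ to $[-1,1]$. By the Cayley--Hamilton theorem, $f$ solves a monic linear differential equation of order $n$ with constant coefficients. Its characteristic roots have modulus at most $a:=\Lambda\Delta/2=1/(6n)$. Every derivative of $f$ solves the same equation. With $M_j=\|f^{(j)}\|_{[-1,1]}$, this gives
\begin{equation}\label{eq:ode}
M_{n+i}\le\sum_{j=0}^{n-1}\binom nj a^{n-j}M_{j+i},\qquad i\ge0 .
\end{equation}

For $j\ge1$, the $j$th forward difference of $f$ at $-1$ with step $2/j$ has modulus at most $2^jM_0$. It equals $(2/j)^jf^{(j)}(s)$ for some $s\in[-1,1]$, so $|f^{(j)}(s)|\le j^jM_0$. Therefore
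\[
M_j\le n^nM_0+2M_{j+1},\qquad0\le j<n,
\]
the case $j=0$ being trivial. Put $S=n^nM_0+M_n$. Downward induction gives $M_j+n^nM_0\le2^{n-j}S$ for $j\le n$. By \eqref{eq:ode},
\[
M_n\le\bigl((1+2a)^n-1\bigr)S\le(e^{1/3}-1)S\le S/2 .
\]
Hence $S\le2n^nM_0$, and $M_j\le2(2n)^nM_0$ for $j\le n$. The coefficients in \eqref{eq:ode} sum to less than $1$, so by induction this bound holds for every $j$.

Let $Q$ be the Taylor polynomial of $f$ at $0$ of degree $4n$. Since $(4n)!\ge4(2n)^n$, both $|f-Q|$ and $|f'-Q'|$ are at most $M_0/2$ on $[-1,1]$. Markov's inequality gives
\[
M_1\le16n^2\cdot\tfrac32M_0+\tfrac12M_0\le25n^2M_0 .
\]
Undoing the change of time and maximizing over $\vec\eta$, we obtain $\|\dot\psi\|_I\le(50n^2/|I|)\|\psi\|_I\le\nu\|\psi\|_I$. The function $\dot\psi$ has the same form as $\psi$, with $-A^T\vec\lambda$ in place of $\vec\lambda$. This gives the second bound.
\end{proof}

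\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the following bound, established by Kaibel and Weltge in the proof of \cite[Thm.~1]{kw}. If two families $\mathcal F,\mathcal G$ of subsets of $[[k]]$ satisfy $|a\cap b|\ne1$ for all $a\in\mathcal F$ and $b\in\mathcal G$, then $\mathcal F\times\mathcal G$ contains at most $2^k$ pairs of disjoint sets.

The idea is to fold a clock $k$ times, so that the signs of the folds run through all $2^k$ patterns. Integrators record which pattern was used.

\begin{proof}
\emph{Step 1: the instance.} The state has the coordinates
\[
y_0,\dots,y_k,\qquad\lambda,\qquad w_i\ \ (i\in[[k]]),\qquad w_{ij}\ \ (1\le i<j\le k),
\]
each driven as a single integrator by its own input in $[-1,1]$. It has further coordinates with
\[
\dot z_\lambda=\lambda,\qquad\dot z_i=w_i,\qquad\dot z_{ij}=w_{ij},\qquad\dot z_y=Y:=\sum_{i=1}^k3^{-i}y_i .
\]
The matrix $[B\ \ AB]$ has full row rank, so the system is controllable. The set $\X$ bounds each coordinate by $k+6$ in modulus, and has the additional rows
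\begin{subequations}\label{eq:gadget}
\begin{gather}
w_i\ge0,\qquad\lambda-w_i\ge0,\label{eq:ga}\\
y_i+2^{-i}+y_{i-1}-2w_i\ge0,\qquad y_i+2^{-i}-y_{i-1}-2(\lambda-w_i)\ge0,\label{eq:gb}\\
w_{ij}\ge0,\qquad w_{ij}-w_i-w_j+\lambda\ge0 .\label{eq:gc}
\end{gather}
\end{subequations}
Let $h-1$ be the minimum of the functions
\begin{equation}\label{eq:terminal}
y_0-1,\qquad-z_\lambda,\qquad z_i,\qquad-z_{ij},\qquad-z_y .
\end{equation}
Schedule $h$ on $[2,2]$ with $r=1$, so that \eqref{eq:terminal} are the task rows. All the parameters listed in the theorem are $O(k^2)$. We write $\cK^\eps$ for $\cK^\eps(0|1)$.

\emph{Step 2: inequalities on $\X$.} Define $f_0(s)=s$ and $f_i(s)=|f_{i-1}(s)|-2^{-i}$. These functions are $1$-Lipschitz on $\R$, and $|f_i|\le2^{-i}$ on $[-1,1]$. Put $Y^*(s)=\sum_{i=1}^k3^{-i}f_i(s)$, which is $\frac12$-Lipschitz.

Take a state in $\X$, and let $e_i=y_i+2^{-i}-|y_{i-1}|$ for $i\in[[k]]$. By \eqref{eq:ga} and \eqref{eq:gb},
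\begin{equation}\label{eq:excess}
e_i\ge2\min\{w_i,\lambda-w_i\}\ge0 .
\end{equation}
The differences $D_i=y_i-f_i(y_0)$ satisfy $D_0=0$ and $|D_i-e_i|\le|D_{i-1}|$. Hence $|D_i|\le\sum_{j\le i}e_j$ and $D_i\ge e_i-\sum_{j<i}e_j$. Summing with weights $3^{-i}$ gives
\begin{equation}\label{eq:penalty}
Y-Y^*(y_0)\ge\sum_je_j\Bigl(3^{-j}-\sum_{i>j}3^{-i}\Bigr)\ge\tfrac12\,3^{-k}\sum_je_j .
\end{equation}

For $a\subseteq[[k]]$ define
\[
q_a=\lambda-\sum_{i\in a}w_i+2\sum_{i<j,\ i,j\in a}w_{ij}.
\]
Let $b=\{i\mid w_i>\lambda/2\}$, and write $b_i=1_b(i)$. By \eqref{eq:excess} and \eqref{eq:gc}, we have $w_i\le\lambda b_i+e_i/2$ and $w_{ij}\ge\lambda b_ib_j-(e_i+e_j)/2$. It follows that
\[
q_a\ge\lambda(1-|a\cap b|)^2-k\sum_ie_i\ge-k\sum_ie_i .
\]
With $\Gamma=2k3^k$, this and \eqref{eq:penalty} show that
\begin{equation}\label{eq:pointwise}
q_a+\Gamma\bigl(Y-Y^*(y_0)\bigr)\ge0\qquad\text{on }\X .
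\end{equation}

\emph{Step 3: inequalities on $\cK^0$.} Along a $0$-strict trajectory on $[0,2]$ we have $y_0(2)\ge1$ and $|\dot y_0|\le1$. Thus $0\le y_0(s)-(s-1)\le y_0(0)+1$. With $\bar Y=\int_{-1}^1Y^*$, we obtain
\[
\int_0^2Y^*(y_0(s))\,ds\ge\bar Y-(y_0(0)+1).
\]
The terminal rows \eqref{eq:terminal} also give
\[
\int_0^2\lambda\le-z_\lambda(0),\quad\int_0^2w_i\ge-z_i(0),\quad\int_0^2w_{ij}\le-z_{ij}(0),\quad\int_0^2Y\le-z_y(0).
\]
Integrating \eqref{eq:pointwise} over $[0,2]$ therefore shows that the affine function
\[
\ell_a(\vec x)=-z_\lambda+\sum_{i\in a}z_i-2\sum_{i<j,\ i,j\in a}z_{ij}+\Gamma\,(-z_y-\bar Y+y_0+1)
\]
is nonnegative on $\cK^0$.

\emph{Step 4: points of $\cK^0$.} Now let $b\subseteq[[k]]$ be arbitrary. Set $c_k=0$ and $c_{i-1}=(2b_i-1)(c_i+2^{-i})$. By downward induction, $|c_i|\le2^{-i}-2^{-k}$ and $(2b_i-1)c_{i-1}\ge2^{-k}$. Consequently $f_i(c_0)=c_i$ for all $i$. For $s\in[0,2]$ put
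\[
y_i(s)=f_i(s-1),\qquad\lambda(s)=\max\{0,\,2^{-k}-|s-1-c_0|\},\qquad w_i=b_i\lambda,\qquad w_{ij}=b_ib_j\lambda .
\]
Choose the initial $z$-coordinates so that they all vanish at time $2$.

The displayed functions are $1$-Lipschitz, so the inputs are admissible. The box constraints, \eqref{eq:ga} and \eqref{eq:gc} clearly hold. Since $y_i+2^{-i}=|y_{i-1}|$, the rows \eqref{eq:gb} read $w_i\le\max\{y_{i-1},0\}$ and $\lambda-w_i\le\max\{-y_{i-1},0\}$. They hold because $(2b_i-1)y_{i-1}(s)\ge\lambda(s)$ whenever $\lambda(s)>0$.

Hence the initial state $\vec x_b$ of this trajectory lies in $\cK^0$. Since $\int_0^2\lambda=4^{-k}$, $\int_0^2Y=\bar Y$ and $y_0(0)=-1$, we have
\begin{equation}\label{eq:udisj}
\ell_a(\vec x_b)=4^{-k}(1-|a\cap b|)^2 .
\end{equation}

\emph{Step 5: points of $\cK^\eps$.} Use the zero input with $y_i=2+i$, $\lambda=1/4$ and $w_i=w_{ij}=1/8$. Choose the $z$-coordinates so that all rows \eqref{eq:terminal} equal $1$ at time $2$. Here $0\le Y\le7/4$, so every $z$-coordinate stays at most $9/2$ in modulus. Substitution in \eqref{eq:gadget} shows that this trajectory is $1/8$-strict.

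Its initial state $\vec x^\circ$ has $z_\lambda=-3/2$, $z_i=3/4$ and $z_{ij}=-5/4$. Since $|\bar Y|\le2/5$,
\[
0\le\ell_a(\vec x^\circ)\le4k^2+8\Gamma\le20k3^k .
\]
By convexity, $\vec x_b'=(1-8\eps)\vec x_b+8\eps\vec x^\circ$ lies in $\cK^\eps\subseteq\mathcal P$. Let $S(a,b)=4^k\ell_a(\vec x_b')$. By \eqref{eq:udisj} and $\eps=30^{-k}$, the following hold for large $k$:
\begin{equation}\label{eq:S}
0\le S\le k^2,\qquad S(a,b)\ge\tfrac12\ \text{ if }a\cap b=\emptyset,\qquad S(a,b)\le160k(2/5)^k\ \text{ if }|a\cap b|=1 .
\end{equation}

\emph{Step 6: counting.} Suppose $\mathcal P$ has a lifted description with $R-1$ inequalities, and $R<(3/2)^k$. Each $\ell_a$ is nonnegative on the nonempty lifted polyhedron. By the affine Farkas lemma, it is there a nonnegative combination of the constant $1$ and the $R-1$ slacks. Evaluating at a lift of each $\vec x_b'$ gives
\[
S(a,b)=\sum_{j=1}^R\mathsf u_j(a)\,\mathsf v_j(b),\qquad\mathsf u_j,\mathsf v_j\ge0 .
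\]
Discard the zero terms, and rescale the others so that $\max\mathsf u_j=\max\mathsf v_j$. By \eqref{eq:S}, these maxima are at most $k$. Define
\[
\mathcal F_j=\{a\mid\mathsf u_j(a)\ge1/(2Rk)\},\qquad\mathcal G_j=\{b\mid\mathsf v_j(b)\ge1/(2Rk)\}.
\]
For each disjoint pair $(a,b)$, some term of the sum is at least $1/(2R)$. So the sets $\mathcal F_j\times\mathcal G_j$ cover all $3^k$ disjoint pairs. On each of these sets, for large $k$,
\[
S\ge\frac1{4R^2k^2}>\frac{(4/9)^k}{4k^2}>160k(2/5)^k .
\]
By \eqref{eq:S}, none of them contains a pair with $|a\cap b|=1$. The Kaibel--Weltge bound gives $3^k\le R\,2^k$, a contradiction.

Thus every lifted description has at least $(3/2)^k-1$ inequalities. Since $30^{1/9}<3/2$, this number is at least $\eps^{-1/9}$ for large $k$.
\end{proof}

\end{document}
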